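# How much of the Elephant Random Walk must be seen to estimate its memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the memory parameter $p$ of the elephant random walk when its steps are recorded only at prescribed times $t_1<t_2<\cdots$. For every sequence of times and in all three regimes, we prove a dichotomy governed by an explicit series: either the record determines $p$, or its law is equivalent to fair coin tossing. For example, the steps at prime times determine $p$ exactly when $p\ge 3/4$, and the steps at square times exactly when $p\ge 7/8$. In the diffusive regime the series is $\sum j/t_j^2$. Whenever it diverges, we prove local asymptotic normality and construct an efficient estimator. The Fisher information is computed in closed form for records of positive density. The main tool is that a Kalman filter matches the exact nonlinear filter up to a square-summable error, uniformly over all sets of times.

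**MSC:** primary 60G50; secondary 60G30, 62M09, 62M20

**Keywords:** Elephant random walk; Missing observations; Equivalence and singularity; Local asymptotic normality

## 1. Introduction

The elephant random walk (ERW) of Schütz and Trimper [17] is a walk $S_n=X_1+\cdots+X_n$, $S_0=0$, with steps $\pm1$. We take the first step to be symmetric. Each later step selects one of the earlier steps uniformly, copies it with probability $p$, and reverses it otherwise. Throughout, $0<p<1$ and $a=2p-1$. With $\mathcal F_n=\sigma(X_1,\dots,X_n)$, the dynamics read
$$
\mathbb E[X_n\mid\mathcal F_{n-1}]=u_n=\alpha_nS_{n-1},\qquad \alpha_1=0,\quad \alpha_n=\frac a{n-1}\quad(n\ge2).
$$
The regimes $p<3/4$, $p=3/4$ and $p>3/4$ are called diffusive, critical and superdiffusive. It is known [1, 2, 4] that, almost surely,
$$
\frac{S_n}{n^t}\to0\quad\text{if } t>\max(a,1/2),\qquad\qquad \frac{S_n}{n^a}\to L\quad\text{if } a>1/2. \tag{1.1}
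$$
The limit $L$ has a density [6, Theorem 1.3], so $L\ne0$ almost surely.

Bercu and Laulin [3] introduced the estimator
$$
\frac{\sum_{k<n}\frac{S_k}k\left(X_{k+1}+\frac{S_k}k\right)}{2\sum_{k<n}\left(\frac{S_k}k\right)^2} \tag{1.2}
$$
and proved its strong consistency. In the diffusive regime they established local asymptotic normality (LAN) and efficiency, with Fisher information asymptotic to $4\log n/(3-4p)$.

Formula (1.2) requires the positions $S_k$, hence all the steps. We ask which steps are really needed. Fix an infinite set $A=\{t_1<t_2<\cdots\}$ of positive integers, and suppose that only the *record* $(X_k)_{k\in A}$ is available. The elephant still remembers everything, so the hidden steps influence the recorded ones, and conversely. This differs from the models of [7, 16], where the elephant's own memory is restricted or altered. We know of no earlier work on this question.

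Our answer is a dichotomy of the kind proved by Kakutani [12] for product measures and by Feldman [5] and Hájek [8] for Gaussian measures. For binary sequences with a hidden bias, a square-summability criterion cannot be taken for granted. The one conjectured by Harris and Keane [10] for coins biased at renewal times was disproved by Levin, Pemantle and Peres [14].

Section 2 builds a quasi-likelihood and an estimator. Section 3 states the dichotomy in all regimes and the efficiency results, which we obtain in the diffusive regime only. Appendix A contains the martingale tools and Appendix B the proofs.

## 2. Quasi-maximum likelihood estimation with missing steps

Let $A_n=A\cap[1,n]$, $\mathcal G_n=\sigma(X_k,\ k\in A_n)$ and $m_n=\mathbb E[X_n\mid\mathcal G_{n-1}]=\mathbb E[u_n\mid\mathcal G_{n-1}]$. The likelihood of the record is
$$
L_n(a)=\prod_{k\in A_n}\frac{1+X_km_k}2 .
$$
The filter $m_k$ involves a sum over all hidden steps. We replace it by the Kalman filter [13] of the Gaussian sequence
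$$
Z_n=\alpha_n(Z_1+\cdots+Z_{n-1})+\zeta_n,
$$
where the $\zeta_n$ are independent $\mathcal N(0,1)$. This is the usual treatment of missing data in Gaussian time series [11].

Start from $\widehat S_0=v_0=0$, put $\widehat u_n=\alpha_n\widehat S_{n-1}$ and $s_n=1+\alpha_n^2v_{n-1}$, and define
$$
\begin{aligned}
\widehat S_n&=(1+\alpha_n)\widehat S_{n-1}, & v_n&=(1+\alpha_n)^2v_{n-1}+1 &&\text{if } n\notin A,\\
\widehat S_n&=\widehat S_{n-1}/s_n+(1+\alpha_nv_n)X_n, & v_n&=v_{n-1}/s_n &&\text{if } n\in A.
\end{aligned}\tag{2.1}
$$
Both $u_n$ and $\widehat u_n$ are linear forms in $X$. We write $u_n(Z)$ and $\widehat u_n(Z)$ for the same forms evaluated at $Z$. Gaussian conditioning gives $\widehat u_n(Z)=\mathbb E[Z_n\mid Z_k,\ k\in A_{n-1}]$, with error variance $s_n$.

Near-optimality of Gaussian filters is a classical theme in diffusion approximation [15]. Here the total error over infinite time is bounded, whatever the set $A$.

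**Theorem 2.1.** *If $p\le3/4$, there is a constant $C(p)$ such that, for every $A$,*
$$
\sum_{n\in A}\mathbb E\big[(m_n-\widehat u_n)^2\big]\le C(p).
$$

Write $\widehat u_k(t)$ for the filter computed with $t$ in place of $a$, and let primes denote derivatives in this parameter. Theorem 2.1 suggests the quasi-log-likelihood and the empirical information
$$
\lambda_n(t)=\sum_{k\in A_n}\Big(X_k\widehat u_k(t)-\tfrac12\widehat u_k(t)^2\Big),\qquad H_n(t)=\sum_{k\in A_n}\widehat u_k'(t)^2 .
$$
In general $\lambda_n$ is not quadratic, so we use Le Cam's one-step method [19, Section 5.7]. Let $\Pi_n=\{(k,l)\in A_n^2: k<l<2k\}$ and
$$
c(t)=\frac{t(1-t)}{1-2t},\qquad Y_n=\sum_{\Pi_n}\frac{X_kX_l}l,\qquad f_n(t)=c(t)\sum_{\Pi_n}\frac{(l/k)^t}{l^2}.
$$
On $[-1,1/2)$ we have $c'(t)=\frac12(1+(1-2t)^{-2})\ge\frac12$ and $c(t)\ge-\frac23$. Hence
$$
\partial_t\big(c(t)x^t\big)\ge\tfrac12\big(\tfrac12-\tfrac23\log2\big)>\tfrac1{60}\qquad(1\le x\le2). \tag{2.2}
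$$
Since $c(t)\to\infty$ as $t\uparrow1/2$, the equation $f_n(t)=\max(Y_n,f_n(-1))$ has a unique solution $\widetilde a_n\in[-1,1/2)$. If $\Pi_n$ is empty, set $\widetilde a_n=0$. Define
$$
\widehat p_n=\frac12\Big(1+\widetilde a_n+\frac{\lambda_n'(\widetilde a_n)}{H_n(\widetilde a_n)}\Big),\qquad V_n=4H_n(\widetilde a_n), \tag{2.3}
$$
with $0/0=0$. If all steps are recorded, then $v_n=0$, $\widehat S_n=S_n$, and $\widehat p_n$ is exactly (1.2).

## 3. Main results

Define
$$
\mathcal E(p)=
\begin{cases}
\displaystyle\sum_{j\ge1}\frac j{t_j^2} & \text{if } p<3/4,\\[2ex]
\displaystyle\sum_{i<j}\frac{(\log 2t_i)^2}{t_it_j} & \text{if } p=3/4,\\[2ex]
\displaystyle\sum_{j\ge1}t_j^{\,4p-4} & \text{if } p>3/4,
\end{cases}
\qquad\qquad \Theta=\{p\in(0,1):\mathcal E(p)=\infty\}.
$$

**Theorem 3.1.** *Let $A$ be arbitrary.*

*(i) If $p\notin\Theta$, the law of $(X_k)_{k\in A}$ and the law of independent fair signs are mutually absolutely continuous.*

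*(ii) There is a measurable function $\Phi$ of the record, depending only on $A$, such that almost surely $\Phi=p$ if $p\in\Theta$, and $\Phi=0$ if $p\notin\Theta$.*

Thus two distinct parameters give equivalent laws if both lie outside $\Theta$, and singular laws otherwise. No consistent test separates two parameters outside $\Theta$. Evaluating the series gives the following examples.

| Recording times | $\Theta$ |
|---|---|
| $t_j\asymp j(\log j)^s$ with $0\le s\le1/2$, such as the sums of two squares | $(0,1)$ |
| $t_j\asymp j(\log j)^s$ with $1/2<s\le2$, such as the primes | $[3/4,1)$ |
| $t_j\asymp j(\log j)^s$ with $s>2$ | $(3/4,1)$ |
| $t_j\asymp j^d$ with $d>1$ | $[1-\frac1{4d},1)$ |
| $t_j=2^j$ | $\emptyset$ |

Theorem 3.1 also holds when $\mathbb P(X_1=1)=q\in(0,1)$, because this multiplies the law of the walk by the positive density $1+(2q-1)X_1$.

### 3.1 The diffusive regime

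Introduce the deterministic sequences
$$
D_n=\sum_{t_j\le n}\frac j{t_j^2},\qquad I_n(p)=4\sum_{k\in A_n}\mathbb E\big[\widehat u_k'(Z)^2\big],
$$
where the prime acts on the coefficients of the linear form. The next two theorems assume no regularity of $A$. By Theorem 3.1, the condition $D_n\to\infty$ is necessary even for consistency.

**Theorem 3.2.** *Suppose that $p<3/4$ and $D_n\to\infty$. Then $I_n(p)\asymp D_n$ and the LAN property holds: if $h_n\to h$,*
$$
\log\frac{L_n\big(a+2h_n/\sqrt{I_n(p)}\big)}{L_n(a)}=h\Delta_n-\frac{h^2}2+o_{\mathbb P}(1),\qquad \Delta_n=\frac{2\lambda_n'(a)}{\sqrt{I_n(p)}}\xrightarrow{\mathcal L}\mathcal N(0,1).
$$

**Theorem 3.3.** *Under the same assumptions, $V_n/I_n(p)\to1$ in probability and*
$$
\sqrt{I_n(p)}\,(\widehat p_n-p)=\Delta_n+o_{\mathbb P}(1).
$$

Hence $\widehat p_n$ is asymptotically efficient in the sense of Hájek and Le Cam [19, Chapter 8], and $\sqrt{D_n}$ is the optimal rate. If $z$ is the $(1-\gamma/2)$-quantile of $\mathcal N(0,1)$, the interval $\widehat p_n\pm z/\sqrt{V_n}$ has asymptotic level $1-\gamma$.

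### 3.2 Records of positive density

**Theorem 3.4.** *Suppose that $p<3/4$ and $|A_n|/n\to\rho\in(0,1]$. Put*
$$
\theta=\frac{3-4p}2,\qquad\kappa=\sqrt{(1-\rho)\theta^2+\frac\rho4},\qquad\tau=\frac{(1-\rho)\theta}\kappa .
$$
*Then*
$$
\lim_{n\to\infty}\frac{I_n(p)}{\log n}=\mathcal I_\rho(p)=\frac2\theta-\frac{8\tau}{\theta+\kappa}+\frac{2\tau^2}\kappa .
$$

**Remark 3.5.** For $\rho=1$ this is the value $4/(3-4p)$ found in [3]. At $p=1/2$ it equals $4\rho^2$. There, an observer of every second step must wait until time $n^{4+o(1)}$ to match the precision that a full record gives at time $n$. In contrast, $\mathcal I_\rho(p)/\mathcal I_1(p)\to1$ as $p\uparrow3/4$, for every $\rho>0$.

## Appendix A. The martingale approach

We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_2$ for the operator, Hilbert–Schmidt and $L^2(\mathbb P)$ norms. The constant $C$ may change from line to line.

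The variables $\varepsilon_n=X_n-u_n$ are martingale differences, with $|\varepsilon_n|\le2$ and conditional variance $1-u_n^2\in[1-a^2,1]$. Let $T$ be the lower triangular matrix with $T_{ll}=1$ and $T_{lk}=-\alpha_l$ for $k<l$. Then $\varepsilon=TX$ and $\zeta=TZ$, so $Z$ has covariance $\Sigma=T^{-1}T^{-\top}$. Let $G_n$ be the restriction of $\Sigma$ to $A_n\times A_n$. Hardy's inequality gives $\|T\|\le3$, whence
$$
G_n\ge\tfrac19 I. \tag{A.1}
$$
For $k<l$, put $\pi_{k,l}=\prod_{k<j<l}(1+\alpha_j)=(l/k)^a(1+O(1/k))$. The variance $w_n$ of $Z_1+\cdots+Z_n$ satisfies $w_n=(1+\alpha_n)^2w_{n-1}+1=\sum_{k\le n}\pi_{k,n+1}^2$. Moreover,
$$
(T^{-1})_{lk}=\alpha_l\pi_{k,l},\qquad\Sigma_{kl}=\alpha_l\pi_{k,l}\big(1+\alpha_k(1+\alpha_k)w_{k-1}\big)\qquad(k<l). \tag{A.2}
$$
In the critical regime this gives
$$
w_n\asymp n\log 2n,\qquad\Sigma_{kl}\asymp\frac{\log 2k}{\sqrt{kl}}\qquad(k<l). \tag{A.3}
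$$
In the diffusive regime, fix a compact interval $\Omega\subset(-1,1/2)$ with $a$ in its interior. Fix also $b$ with $b_0=\max(0,\max\Omega)<b<1/2$.

**Lemma A.1.** *The following estimates hold uniformly in $a\in\Omega$, in $A$ and in $k<l$.*

*(i) We have $w_n\le Cn$, $\|G_n\|\le C$, $|\Sigma_{kl}|\le Ck^{-b}l^{b-1}$, and*
$$
\Sigma_{kl}=k^{-a}l^{a-1}\big(c(a)+O(k^{2b-1})\big).
$$
*For $l<2k$, this expansion may be differentiated in $a$, with error $O(l^{2b-2})$.*

*(ii) For $l\in A$, write $\widehat u_l=\sum_{k\in A_{l-1}}K_{lk}X_k$. Then $|K^{(r)}_{lk}|\le Ck^{-b}l^{b-1}$ and $\|K^{(r)}\|\le C$ for $0\le r\le3$. Also $|s_l'|\le C/l$.*

*(iii) We have*
$$
\sum_{\Pi_n}l^{-2}\le D_n\le\sum_{k,l\in A_n,\ k\le l}k^{-2b}l^{2b-2}\le C\Big(1+\sum_{\Pi_n}l^{-2}\Big).
$$

*Proof.* We use two elementary facts. The kernel $k^{-b}l^{b-1}\mathbf 1_{k<l}$ is bounded on $\ell^2$, by Schur's test with weights $k^{-1/2}$. Also, iterating an inequality
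$$
|z_n|\le(1+2b/n+C/n^2)|z_{n-1}|+Cn^{-s} \tag{A.4}
$$
gives $z_n=O(n)$ if $s=0$, and $z_n=O(n^{2b})$ if $s=1$.

(i) The sequence $z_n=w_n-n/(1-2a)$ satisfies (A.4) with $s=1$. The entrywise estimates follow from (A.2), and Schur's test bounds $T^{-1}$, hence $G_n$. The expansion also holds on a small complex neighbourhood of $\Omega$, so Cauchy's formula allows us to differentiate it.

(ii) We have $0\le v_n\le w_n\le Cn$ and $v_n=v_{n-1}+\psi_n(a,v_{n-1}/n)$, where
$$
\psi_n(a,y)=1+n(2\alpha_n+\alpha_n^2)y\quad(n\notin A),\qquad\psi_n(a,y)=-\frac{n^2\alpha_n^2y^2}{1+n\alpha_n^2y}\quad(n\in A).
$$
Each partial derivative of $\psi_n$ is bounded on $\Omega\times[0,C]$, uniformly in $n$. Suppose that the derivatives of $v_n$ of order less than $r$ are $O(n)$. Then $v_n^{(r)}=\beta_nv_{n-1}^{(r)}+O(1)$, where $\beta_n$ is $(1+\alpha_n)^2$ or $s_n^{-2}$. By (A.4) and induction, $v_n^{(r)}=O(n)$ for each $r$. In particular $s_n^{(r)}=O(1/n)$ for $r\ge1$.

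Put $\phi_j=1+\alpha_j$ for $j\notin A$ and $\phi_j=1/s_j$ for $j\in A$. By (2.1),
$$
K_{lk}=\alpha_l(1+\alpha_kv_k)\prod_{k<j<l}\phi_j. \tag{A.5}
$$
Here $0<\phi_j\le1+b_0/(j-1)$, and the derivatives of $\log\phi_j$ are $O(1/j)$. Therefore
$$
|K_{lk}^{(r)}|\le Cl^{-1}(l/k)^{b_0}(1+\log(l/k))^r\le Ck^{-b}l^{b-1}.
$$

(iii) The first two inequalities hold because $D_n=\sum_{k,l\in A_n,\,k\le l}l^{-2}$. Let $d_j=2^{-j}|A_n\cap[2^j,2^{j+1})|$. The sum involving $b$ is at most
$$
C\sum_{i\le j}2^{-(1-2b)(j-i)}d_id_j\le C\sum_jd_j^2 .
$$
Counting pairs inside each dyadic block gives $\sum_jd_j^2\le8\sum_{\Pi_n}l^{-2}+4\sum_{l\ge1}l^{-2}$. ∎

For a finitely supported vector $x$, we have $\langle x,X\rangle=\langle T^{-\top}x,\varepsilon\rangle$. Orthogonality and Burkholder's inequality give
$$
\mathbb E\langle x,X\rangle^2\le x^\top\Sigma x,\qquad\mathbb E\langle x,X\rangle^4\le C(x^\top\Sigma x)^2. \tag{A.6}
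$$
Consequently,
$$
\mathbb E[u_k^2]\le\mathbb E[u_k(Z)^2]\le\frac{C\log2k}k\qquad(a\le1/2). \tag{A.7}
$$
For $a,t\in\Omega$, $k\in A$ and $r\le3$, Lemma A.1 also gives
$$
\mathbb E_a\big[m_k^4+\widehat u_k^{(r)}(t)^4\big]\le\frac C{k^2},\qquad\sum_{k\in A_n}\mathbb E_a\big[\widehat u_k^{(r)}(t)^2\big]\le C(1+D_n). \tag{A.8}
$$

**Lemma A.2.** *If $a\le1/2$, every real matrix $M$ indexed by $A_n$ satisfies*
$$
\mathbb E\big|X^\top MX-\operatorname{tr}(MG_n)\big|\le C\|G_n\|\,\|M\|_{HS}.
$$

*Proof.* We may assume that $M$ is symmetric. Let $B$ consist of the rows of $T^{-1}$ indexed by $A_n$, and put $R=B^\top MB$. Since $BB^\top=G_n$, we have $\operatorname{tr}R=\operatorname{tr}(MG_n)$ and $\|R\|_{HS}\le\|G_n\|\|M\|_{HS}$. The identity $\varepsilon_l^2=1-2u_l\varepsilon_l-u_l^2$ yields
$$
X^\top MX-\operatorname{tr}R=2\sum_l\varepsilon_l\Big(\sum_{k<l}R_{kl}\varepsilon_k-R_{ll}u_l\Big)-\sum_lR_{ll}u_l^2 .
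$$
The first sum is a martingale with second moment at most $C\|R\|_{HS}^2$. The second has $L^1$ norm at most $\|R\|_{HS}\big(\sum_l(\mathbb Eu_l^2)^2\big)^{1/2}$, and this series converges by (A.7). ∎

The next lemma is a discrete substitute for Gaussian integration by parts. It reverses one coordinate, a device familiar from Stein's method [18].

**Lemma A.3.** *(i) For $|a|<1$, reversing the sign of $X_k$ alone transforms the law of $(X_n)_{n\ge1}$ into an equivalent law.*

*(ii) If $a\le1/2$ and $k\le N$, then*
$$
\Big\|\,\mathbb E\Big[\varepsilon_k-\sum_{j=k+1}^N\alpha_j\varepsilon_j\ \Big|\ X_i,\ i\le N,\ i\ne k\Big]\Big\|_2\le\frac{C\sqrt{\log2k}}k .
$$
*The constant does not depend on $N$, and is uniform for $a\in\Omega$.*

*Proof.* A path of length $N$ has probability $2^{-N}\prod_{j\le N}(1+X_ju_j)$. Reversing $X_k$ replaces $u_j$ by $u_j-2\alpha_jX_k$ for $j>k$. Since $X_j/(1+X_ju_j)=\varepsilon_j/(1-u_j^2)$, the probability is multiplied by
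$$
\frac{1-X_ku_k}{1+X_ku_k}\,\Lambda_N,\qquad\Lambda_N=\prod_{j=k+1}^N\Big(1-\frac{2\alpha_jX_k\varepsilon_j}{1-u_j^2}\Big). \tag{A.9}
$$
The sequence $(\Lambda_N)_{N\ge k}$ is a martingale starting at $1$, and
$$
\mathbb E(\Lambda_N-1)^2\le\prod_{j>k}\Big(1+\frac{4\alpha_j^2}{1-a^2}\Big)-1\le\frac Ck. \tag{A.10}
$$
The densities (A.9) are therefore bounded in $L^2$, so the transformed law is absolutely continuous. Reversal is an involution, which proves (i).

Let $F$ be a function of $(X_i)_{i\le N,\,i\ne k}$. Reversal fixes $F$ and turns $\varepsilon_k=X_k(1-X_ku_k)$ into $-X_k(1+X_ku_k)$. Changing variables with (A.9) gives $\mathbb E[F\varepsilon_k]=-\mathbb E[F\varepsilon_k\Lambda_N]$. Equivalently,
$$
\mathbb E[F\varepsilon_k]=\tfrac12\mathbb E[F\varepsilon_k(1-\Lambda_N)].
$$
Writing $1-\Lambda_N$ as the sum of its increments, we obtain
$$
\mathbb E\Big[F\Big(\varepsilon_k-\sum_{j=k+1}^N\alpha_j\varepsilon_j\Big)\Big]=\mathbb E[FR],\qquad R=\sum_{j=k+1}^N\alpha_j\varepsilon_j\Big(\frac{(1-X_ku_k)\Lambda_{j-1}}{1-u_j^2}-1\Big).
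$$
The last bracket is $\mathcal F_{j-1}$-measurable and bounded in modulus by $C(|\Lambda_{j-1}-1|+|u_k|+|u_j|)$. By (A.7) and (A.10), $\mathbb E[R^2]\le Ck^{-2}\log2k$. This proves (ii). ∎

## Appendix B. Proofs of the main results

**Proof of Theorem 2.1.** Fix $n\in A$ and write $u_n-\widehat u_n=\langle x,X\rangle$ with $x\in\mathbb R^{n-1}$. Restrict $T$ and $\Sigma$ to the first $n-1$ indices, where $\Sigma^{-1}=T^\top T$. Put $h_{nk}=(\Sigma x)_k$. Then
$$
u_n-\widehat u_n=\langle\Sigma x,T^\top\varepsilon\rangle=\sum_{k<n}h_{nk}\Big(\varepsilon_k-\sum_{k<j<n}\alpha_j\varepsilon_j\Big).
$$
The Gaussian innovations $e_n=Z_n-\widehat u_n(Z)$, $n\in A$, are orthogonal and have variances $s_n\le C$. Since $e_n=\langle x,Z\rangle+\zeta_n$, we have $h_{nk}=\operatorname{Cov}(e_n,Z_k)$, which vanishes for $k\in A_{n-1}$. Only hidden indices remain, so Lemma A.3(ii) applies when we condition on $\mathcal G_{n-1}$:
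$$
\|m_n-\widehat u_n\|_2\le C\sum_{k<n,\ k\notin A}|h_{nk}|\frac{\sqrt{\log2k}}k. \tag{B.1}
$$
Next let $\eta_k=\zeta_k-\sum_{j>k}\alpha_j\zeta_j$. Then $\operatorname{Cov}(Z_l,\eta_k)=(T^{-1}T)_{lk}=0$ for $l\ne k$. If $k\notin A$, it follows that $h_{nk}=\operatorname{Cov}(e_n,Z_k-\eta_k)$. Bessel's inequality and (A.7) give
$$
\sum_{n\in A,\ n>k}h_{nk}^2\le C\,\mathbb E\Big(u_k(Z)+\sum_{j>k}\alpha_j\zeta_j\Big)^2\le\frac{C\log2k}k. \tag{B.2}
$$
By (B.1), (B.2) and Minkowski's inequality,
$$
\Big(\sum_{n\in A}\|m_n-\widehat u_n\|_2^2\Big)^{1/2}\le C\sum_{k\ge1}\frac{\log2k}{k^{3/2}}<\infty .\qquad∎
$$

We shall also need a uniform bound on the tails. For $a\in\Omega$ and fixed $k$, Lemma A.1 gives
$$
|h_{nk}|=\Big|\Sigma_{kn}-\sum_{l\in A_{n-1}}K_{nl}\Sigma_{kl}\Big|\le C_kn^{b-1}\log2n,
$$
which is square summable in $n$. Repeating the last step over $n>N$, with dominated convergence in $k$, we get
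$$
\delta_N=\sup_{a\in\Omega}\ \sum_{n\in A,\ n>N}\mathbb E_a(m_n-\widehat u_n)^2\longrightarrow0. \tag{B.3}
$$

### B.1 The dichotomy

**Proof of Theorem 3.1(i).** Let $P^A$ be the law of the record and $\mu$ the law of fair signs on $A$. The relative entropy of their restrictions to $A_n$ is
$$
\sum_{l\in A_n}\mathbb E\log(1+X_lm_l)\le\sum_{l\in A}\mathbb E[m_l^2].
$$
We show that this series converges when $\mathcal E(p)<\infty$. If $a>1/2$, this follows from $\mathbb E[m_l^2]\le\alpha_l^2w_{l-1}\le Cl^{4p-4}$. If $a\le1/2$, then (A.6), the Gaussian regression formula and (A.1) give
$$
\mathbb E[\widehat u_l^2]\le\mathbb E[\widehat u_l(Z)^2]\le9\sum_{k\in A_{l-1}}\Sigma_{kl}^2 .
$$
This is summable over $l\in A$, by Lemma A.1 if $a<1/2$ and by (A.3) if $a=1/2$. Theorem 2.1 transfers the summability to $\mathbb E[m_l^2]$.

Bounded entropy makes the densities uniformly integrable, so $P^A\ll\mu$. By Lemma A.3(i), the set $\{dP^A/d\mu>0\}$ is invariant, up to $\mu$-null sets, under the reversal of any coordinate. It has positive measure, hence full measure by Kolmogorov's zero–one law. Thus $\mu\ll P^A$. ∎

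**Proof of Theorem 3.1(ii).** We construct a statistic for each regime and then combine them.

*The diffusive regime.* Suppose that $a<1/2$ and $D_n\to\infty$. By Lemma A.1(i), $\sum_{\Pi_n}\Sigma_{kl}/l=f_n(a)+O(1)$. Lemma A.2 then gives $\mathbb E|Y_n-f_n(a)|\le C\sqrt{D_n}$ for large $n$. By (2.2) and Lemma A.1(iii), $f_n'\ge D_n/C$ on $[-1,1/2)$ for large $n$. Hence
$$
\mathbb E|\widetilde a_n-a|\le C/\sqrt{D_n}. \tag{B.4}
$$
Choose $n_i$ with $D_{n_i}\ge4^i$. Then $\widetilde a_{n_i}\to a$ almost surely, for every $a<1/2$.

*The critical regime.* Suppose that $\mathcal E(3/4)=\infty$. We construct an event $E_{1/2}$ of the record that has probability $1$ for $a=1/2$ and probability $0$ for every $a<1/2$.

First assume that $\sup_n\|G_n(1/2)\|<\infty$. Let $M_n$ be the off-diagonal part of $G_n(1/2)$. By (A.3), $\|M_n\|_{HS}\to\infty$. Take a subsequence along which the inverses of these norms are summable. Along it, Lemma A.2 shows that for each $a\le1/2$,
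$$
\frac{X^\top M_nX}{\|M_n\|_{HS}^2}-\frac{\operatorname{tr}(M_nG_n(a))}{\|M_n\|_{HS}^2}\to0\qquad\text{a.s.}
$$
The second ratio equals $1$ for $a=1/2$. It tends to $0$ for $a<1/2$, because
$$
\frac{|\Sigma_{kl}(a)|}{\Sigma_{kl}(1/2)}\le\frac{C(k/l)^{1/2-b}}{\log2k},
$$
and this bound exceeds a given positive number for only finitely many pairs $k<l$. Let $E_{1/2}$ be the event that the first ratio tends to $1$ along the subsequence.

Now assume that the norms $\|G_n(1/2)\|$ are unbounded. There are finitely supported unit vectors $x^i\in\ell^2(A)$ with $\sigma_i^2=(x^i)^\top\Sigma(1/2)x^i\to\infty$. For $a=1/2$, the vector $z^i=T^{-\top}x^i/\sigma_i$ has norm $1$, and
$$
\langle x^i,X\rangle=\sigma_i\langle z^i,\varepsilon\rangle,\qquad z_k^i=\frac{x_k^i}{\sigma_i}+\sum_{j>k}\alpha_jz_j^i .
$$
Any weak limit point $z$ of $(z^i)$ therefore satisfies $z_{k-1}=(1+\alpha_k)z_k$. Thus $|z_k|\asymp|z_1|k^{-1/2}$, and $z\in\ell^2$ forces $z=0$. Since also $|z_k^i|\le\sigma_i^{-1}+Ck^{-1/2}$, we get $\max_k|z_k^i|\to0$.

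By (A.7), the conditional variance $\sum_k(z_k^i)^2(1-u_k^2)$ tends to $1$ in $L^1$. The martingale central limit theorem [9, Corollary 3.1] shows that $\langle x^i,X\rangle/\sigma_i$ converges in law to $\mathcal N(0,1)$. So the event $\{|\langle x^i,X\rangle|>\sqrt{\sigma_i}\}$ has probability tending to $1$ when $a=1/2$. When $a<1/2$, its probability is at most $C(a)/\sigma_i$, by (A.6) and Lemma A.1(i). By the Borel–Cantelli lemma, the lower limit of these events along a sufficiently sparse subsequence serves as $E_{1/2}$.

*The superdiffusive regime.* Let $t\in(1/2,1)$ be such that $B_n=\sum_{k\in A_n}k^{2t-2}\to\infty$. Consider
$$
W_n=\frac1{B_n}\sum_{k\in A_n}k^{t-1}X_k=\frac1{B_n}\sum_{k\in A_n}k^{t-1}\varepsilon_k+\frac1{B_n}\sum_{k\in A_n}k^{2t-2}\,\frac{u_k}{k^{t-1}} .
$$
Since $\sum_{k\in A}k^{2t-2}/B_k^2<\infty$, martingale convergence and Kronecker's lemma show that the first term tends to $0$ almost surely. By (1.1) and Toeplitz's lemma, the second tends to $0$ if $a<t$, to $aL\ne0$ if $a=t$, and to $\pm\infty$ if $a>t$. Hence $E_t=\{W_n\not\to0\}$ has probability $\mathbf 1_{a\ge t}$.

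*Conclusion.* If $p\in\Theta$, then $[p,1)\subset\Theta$. Indeed, $\sum j/t_j^2=\infty$ implies $\sum1/t_j=\infty$, hence $\mathcal E(3/4)=\infty$. For $p>3/4$, the series $\mathcal E(p)$ is nondecreasing in $p$, and
$$
\mathcal E(3/4)\le\Big(\sum_{k\in A}\frac{\log2k}k\Big)^2\le C\mathcal E(p)^2 .
$$
Let $\mathcal T$ be a countable dense subset of $\{2p-1:p\in\Theta,\ p\ge3/4\}$, containing the smallest element of this set if there is one. If some $E_t$ with $t\in\mathcal T$ occurs, let $\Psi$ be the supremum of such $t$. Otherwise, put $\Psi=\limsup\widetilde a_{n_i}$ when $D_n\to\infty$, and $\Psi=-1$ when $D_n$ is bounded. Then $\Phi=(1+\Psi)/2$ has the required properties. ∎

### B.2 The diffusive regime

**Proof of Theorems 3.2 and 3.3.** All matrices are restricted to $A_n$, and $n$ is large. Put $J_n=I_n(p)/4=\operatorname{tr}(K'G_nK'^\top)$.

*Step 1: the order of the information.* By (A.1) and Lemma A.1, $J_n\asymp\|K'\|_{HS}^2\le CD_n$. For the lower bound, let $U=I-K$ and $\mathsf S=\operatorname{diag}(s_k)$. Orthogonality of the innovations reads $G_n=U^{-1}\mathsf SU^{-\top}$. As $\mathsf S\ge I$, this implies $\|U^{-1}\|^2\le\|G_n\|\le C$. Differentiating,
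$$
G_n'=U^{-1}K'G_n+G_nK'^\top U^{-\top}+U^{-1}\mathsf S'U^{-\top},
$$
so $\|G_n'\|_{HS}\le C(\|K'\|_{HS}+1)$. On the other hand, (2.2) and Lemma A.1(i) give $\Sigma_{kl}'\ge1/(60l)-Cl^{2b-2}$ on $\Pi_n$. By Lemma A.1(iii), $\|G_n'\|_{HS}^2\ge D_n/C-C$. Hence $J_n\asymp D_n$.

*Step 2: the derivatives of $\lambda_n$ at $a$.* Lemma A.2 with $M=K'^\top K'$ gives $\mathbb E|H_n(a)-J_n|\le C\sqrt{D_n}$. For $r=1,2$, write
$$
\sum_{k\in A_n}(X_k-\widehat u_k)\widehat u_k^{(r)}=\mathcal M_{n,r}+\sum_{k\in A_n}(m_k-\widehat u_k)\widehat u_k^{(r)},\qquad\mathcal M_{n,r}=\sum_{k\in A_n}(X_k-m_k)\widehat u_k^{(r)} .
$$
The left side equals $\lambda_n'(a)$ for $r=1$, and $\lambda_n''(a)+H_n(a)$ for $r=2$. Split the sum involving $m_k-\widehat u_k$ at a fixed index $N$. By (A.8) and (B.3), its $L^1$ norm is at most $C_N+C\sqrt{\delta_ND_n}$. Since $N$ is arbitrary, this norm is $o(\sqrt{D_n})$.

Each $\mathcal M_{n,r}$ is a $(\mathcal G_n)$-martingale with variance at most $CD_n$. By (A.8),
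$$
\langle\mathcal M_{\cdot,1}\rangle_n=H_n(a)-\sum_{k\in A_n}m_k^2(\widehat u_k')^2=J_n+O_{\mathbb P}(\sqrt{D_n}).
$$
The fourth moments of the increments are summable, again by (A.8), so Lindeberg's condition holds. By [9, Corollary 3.1],
$$
\Delta_n=\frac{\lambda_n'(a)}{\sqrt{J_n}}\xrightarrow{\mathcal L}\mathcal N(0,1).
$$
We have also shown that $H_n(a)/J_n\to1$ and $\lambda_n''(a)/J_n\to-1$ in probability.

*Step 3: local uniformity and the estimator.* For $t\in\Omega$,
$$
\lambda_n'''(t)=X^\top K'''(t)X-\sum_{k\in A_n}\big(\widehat u_k\widehat u_k'''+3\widehat u_k'\widehat u_k''\big)(t).
$$
Lemma A.1 gives $|\operatorname{tr}(K'''(t)G_n(a))|\le CD_n$, since $K$ has zero diagonal. With Lemma A.2 and (A.8), this yields $\mathbb E|\lambda_n'''(t)|+\mathbb E|H_n'(t)|\le CD_n$. Integrating in $t$, we get for small $\eta>0$
$$
\mathbb E\sup_{|t-a|\le\eta}\big(|\lambda_n''(t)-\lambda_n''(a)|+|H_n(t)-H_n(a)|\big)\le C\eta D_n. \tag{B.5}
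$$
By (B.4), (B.5) and Step 2,
$$
H_n(\widetilde a_n)=J_n(1+o_{\mathbb P}(1)),\qquad\lambda_n'(\widetilde a_n)=\lambda_n'(a)-J_n(\widetilde a_n-a)+o_{\mathbb P}(\sqrt{J_n}).
$$
Substitution in (2.3) proves Theorem 3.3. With $a_n=a+h_n/\sqrt{J_n}$, Taylor's formula and (B.5) also give
$$
\lambda_n(a_n)-\lambda_n(a)=h\Delta_n-\frac{h^2}2+o_{\mathbb P}(1). \tag{B.6}
$$

*Step 4: the true likelihood.* For $N\le n$ and $t\in\Omega$, define a probability on $\{-1,1\}^{A_n}$ by
$$
Q_{n,N}(t)=L_N(t)\prod_{k\in A_n,\ k>N}\frac{\exp(X_k\widehat u_k(t))}{2\cosh\widehat u_k(t)} .
$$
The probability $L_n(t)$ has the same form, with $\operatorname{artanh}m_k$ in place of $\widehat u_k$. Since $(\log\cosh)''\le1$, the relative entropy of $L_n(t)$ with respect to $Q_{n,N}(t)$ is at most
$$
\frac12\sum_{k\in A,\ k>N}\mathbb E_t(\operatorname{artanh}m_k-\widehat u_k)^2\le\delta_N+\frac CN .
$$
Here both filters are taken at $t$, and we used $|m_k|\le|t|<1$ and (A.8). By Pinsker's inequality, the $\ell^1$ distance between the two probabilities is at most some $\gamma_N\to0$, uniformly in $n$ and $t$. Consequently,
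$$
\frac{L_n(a_n)}{L_n(a)}=\frac{Q_{n,N}(a_n)}{Q_{n,N}(a)}(1+R_0)+R_1,
$$
where $R_0=Q_{n,N}(a)/L_n(a)-1$ and $R_1=(L_n(a_n)-Q_{n,N}(a_n))/L_n(a)$ satisfy $\mathbb E_a|R_i|\le\gamma_N$.

For fixed $N$, the functions $\log L_N$ and $\lambda_N$ are continuous in the parameter. Since $|\log\cosh x-x^2/2|\le x^4/12$, (A.8) gives
$$
\limsup_{n\to\infty}\ \mathbb E_a\Big|\log\frac{Q_{n,N}(a_n)}{Q_{n,N}(a)}-\lambda_n(a_n)+\lambda_n(a)\Big|\le\frac CN .
$$
The variables in (B.6) are tight. Letting $n\to\infty$ and then $N\to\infty$, we conclude that
$$
\log\frac{L_n(a_n)}{L_n(a)}=\lambda_n(a_n)-\lambda_n(a)+o_{\mathbb P}(1).
$$
Together with (B.6), this proves Theorem 3.2. ∎

### B.3 Records of positive density

**Proof of Theorem 3.4.** The sequence $y_n=v_n/n$ is bounded and nonnegative. By (2.1),
$$
y_n-y_{n-1}=\frac{F(\mathbf 1_A(n),y_{n-1})}n+O(n^{-2}),\qquad F(\xi,y)=(1-\xi)(1+2ay)-\xi a^2y^2-y .
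$$
By the Arzelà–Ascoli theorem, every subsequence of the functions $x\mapsto y_{\lfloor ne^x\rfloor}$ has a further subsequence converging locally uniformly on $\mathbb R$. Since $A$ has density $\rho$ and $F$ is affine in $\xi$, the limit is a bounded nonnegative solution of $\dot y=F(\rho,y)$ on all of $\mathbb R$.

Now $F(\rho,0)\ge0$, and $\partial_yF(\rho,y)\le2a(1-\rho)-1<0$ for $y\ge0$. The only such solution is therefore the constant equal to the nonnegative root $y_*$ of $F(\rho,\cdot)$. Hence $y_n\to y_*$.

Put $g=a+a^2y_*$ and recall that $\theta=1/2-a$. The equation $a^2F(\rho,y_*)=0$ reads $\rho g^2+2\theta g=a(1-a)$. It follows that
$$
(\theta+\rho g)^2=\theta^2+\rho a(1-a)=\kappa^2 .
$$
Since $\theta+\rho g=\frac12-(1-\rho)a+\rho a^2y_*>0$, we have $\theta+\rho g=\kappa$.

In (A.5), $j\log\phi_j$ tends to $a$ outside $A$ and to $-a^2y_*$ along $A$. Therefore, if $l\to\infty$ and $k/l\to e^{-x}$ with $x>0$,
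$$
\sqrt{kl}\,K_{lk}\to ge^{-\kappa x}.
$$
This holds for every $a\in\Omega$, and the second derivatives in $a$ stay bounded by Lemma A.1(ii). So the first derivatives converge too:
$$
\sqrt{kl}\,K_{lk}'\to\varphi(x)=\partial_a\big(ge^{-\kappa x}\big).
$$
We have $\mathbb E[\widehat u_l'(Z)^2]=\sum_{i,k\in A_{l-1}}K_{li}'K_{lk}'\Sigma_{ik}$. Using $\Sigma_{kk}\to1$, Lemma A.1(i) and Riemann sums, we obtain
$$
l\,\mathbb E[\widehat u_l'(Z)^2]\to\Gamma=\rho\int_0^\infty\varphi(x)^2dx+\rho^2c(a)\int_0^\infty\!\!\int_0^\infty\varphi(x)\varphi(y)e^{-\theta|x-y|}dx\,dy .
$$
This passage to the limit is justified because, by Lemma A.1, the terms with $\min(i,k)\le\eta l$ contribute $O(\eta^{1-2b}\log(1/\eta))$ as $\eta\to0$, uniformly in $l$. Summing over $l\in A_n$ gives $I_n(p)/\log n\to4\rho\Gamma$.

It remains to compute $\rho\Gamma$. The Fourier transform of $\rho\varphi\mathbf 1_{x>0}$ is $-\partial_a\frac{\theta+i\omega}{\kappa+i\omega}$. Moreover, $2\rho\theta c(a)=\kappa^2-\theta^2$, $\theta'=-1$ and $\kappa'=-\tau$. Plancherel's formula gives
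$$
\begin{aligned}
\rho\Gamma&=\frac1{2\pi}\int_{\mathbb R}\Big|\partial_a\frac{\theta+i\omega}{\kappa+i\omega}\Big|^2\frac{\kappa^2+\omega^2}{\theta^2+\omega^2}\,d\omega
=\frac1{2\pi}\int_{\mathbb R}\Big|\frac1{\theta+i\omega}-\frac\tau{\kappa+i\omega}\Big|^2d\omega\\
&=\int_0^\infty\big(e^{-\theta x}-\tau e^{-\kappa x}\big)^2dx=\frac1{2\theta}-\frac{2\tau}{\theta+\kappa}+\frac{\tau^2}{2\kappa}.\qquad∎
\end{aligned}
$$
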